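# Hill-Climbing by Operator Composition Can Need Exponentially Too Many Macros

Claude

*Autonomous unpublished manuscript*

**Abstract:** A learner can speed up a problem solver by repeatedly composing two of its operators into a macro, each time choosing the composition of greatest expected utility. Known guarantees ensure that each step is a real improvement, but not that the solver becomes fast before it has accumulated a great many macros. This paper analyzes the case of commuting operators, and shows that the worst-case learning curve is a power law. We construct $O(\log M)$ operators, and a distribution of problems solvable in at most $M$ steps, on which steepest ascent needs $M^{\Omega(1)}$ macros to reduce the expected solution length even to $\sqrt M$. Yet $O(\log^2 M)$ macros reduce it to $O(\log^2 M)$. The failure occurs with exact utilities, however ties are broken. Weighting the gain of self-compositions by any constant above 2 removes it, and no constant weight between 1 and 2 does.

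## 1 Introduction

A small set of macro-operators can shorten a problem solver's solutions enormously. Korf's macro tables do so in serially decomposable domains [Kor85], and they can be learned from solved examples [TN96]. In any finite group $G$, $O(\log^2|G|)$ products and inversions yield macros that, with their inverses, solve every problem in $O(\log|G|)$ steps [BS84]. Because stored macros also carry costs, many learners instead acquire them selectively, according to how useful they appear [Min88, GD91, FM98].

Cohen, Greiner and Schuurmans [CGS94] put this approach on a statistical footing. With high probability, their PALO algorithm makes only true improvements in expected utility, and stops only at an approximate local optimum. Their Note#4 describes the search space for macro learning, in which a transformation adds the composition of two existing operators. This space is infinite, and the solver grows with every step. Their theorem does not say how large the solver becomes, or how good.

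We therefore ask: if a few compositions would make the solver fast, does a learner that always takes the best composition make it fast with comparably few? We consider what looks like the easiest setting. The operators commute, so repeated squaring supplies good macros. Each of these macros can be reached through steps that pay off immediately, and the learner may know all utilities exactly.

Our main result is that the answer is no, by an exponential margin. The closest earlier results we know concern greedy pair merging on strings, where the largest established gap to the optimum is nearly logarithmic in the input length [CLL+05, BHH+21]. The gap here is a fixed power of the length. We also determine how much bias towards squaring is needed to avoid it.

Section 2 defines the search space. Section 3 presents the learner, states the theorems, and discusses their consequences. The proofs are in the appendices.

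## 2 Framework

There are $n$ commuting *primitive* operators, which we identify with the unit vectors $e_1,\dots,e_n$ of $\mathbb N^n$. Composition is vector addition. A *query* is a vector $q\in\mathbb N^n$, and its *size* $|q|$ is the sum of its entries. Queries are drawn from a fixed distribution $Pr$ on nonzero vectors of size at most $M$, where $M\ge2$.

A performance element is a finite set $S$ of nonzero vectors in $\mathbb N^n$ that includes the primitives. Its other members are *macros*. It answers a query with a shortest solution, of length

$$\ell_S(q)=\min\Big\{\sum_{o\in S}x_o\ :\ \sum_{o\in S}x_o\,o=q,\ \ x_o\in\mathbb N\Big\}.$$

Its expected utility is $-L(S)$, where $L(S)=E[\ell_S(q)]$. Thus $1\le L(S)\le M$.

A *composition* for $S$ is a vector $o=o_1+o_2\notin S$ with $o_1,o_2\in S$. It is a *square* if it equals $2o_1$ for some $o_1\in S$. Its *gain* is $L(S)-L(S\cup\{o\})$.

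Our benchmark is the *binary table* $\{2^he_i: 2^h\le M\}$. It takes at most $n\log_2M$ compositions to build, and solves every query in at most $n(1+\log_2M)$ steps.

## 3 The COMPOSE Algorithm

Subsection 3.1 gives the learner and the theorems describing it, with the ideas behind the main proof. Subsection 3.2 relates them to PALO and to other work.

### 3.1 COMPOSE's Behavior and Code

Figure 1 shows the learner. It takes a bias $\theta\ge1$ in favor of squares, and a tolerance $\epsilon\ge0$ that accounts for estimation error. Steepest ascent is the case $\theta=1$, $\epsilon=0$. We omit a stopping rule, since the lower bound applies to every element visited.

---

**Algorithm** COMPOSE($\theta,\epsilon$)

$S_0\leftarrow\{e_1,\dots,e_n\}$

**For** $t\leftarrow0,1,2,\dots$ **do**

$\quad$ For each composition $o$ for $S_t$, let its *merit* be $\theta\cdot\mathrm{gain}(o)$ if $o$ is a square, and $\mathrm{gain}(o)$ otherwise

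$\quad$ Choose any $o$ whose merit is within $\epsilon$ of the largest

$\quad S_{t+1}\leftarrow S_t\cup\{o\}$

**End For**

Figure 1: Code for COMPOSE

---

**Theorem 1** *For each $\theta\in[1,2)$ there is a constant $C$ with the following property. For all sufficiently large $M$, there are $n=O(\log M)$ and a distribution on queries of size at most $M$ such that every run of* COMPOSE($\theta,\epsilon$) *with $\epsilon\le\sqrt M$ satisfies*

$$\text{for all } t\ge0:\qquad L(S_t)\ \ge\ \frac{M}{(n+t)^{C}} .$$

Reaching length $\sqrt M$ therefore takes $M^{1/(2C)}$ operators, while the binary table reaches length $O(\log^2M)$ with $O(\log^2M)$ operators. The next theorem shows that a power law is the right form of bound, and that 2 is the right threshold.

**Theorem 2** *For every $n$, $M$ and distribution:*

1. *if $\theta\ge1$, every run of* COMPOSE($\theta,0$) *satisfies*
$$L(S_t)\ \le\ M\sqrt{\frac{n}{n+t}}+(n+1)\log_2(M+1);$$

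2. *if $\theta>2$ and $T=\lceil 2n\ln M\rceil$, every run of* COMPOSE($\theta,\epsilon$) *satisfies $L(S_T)=O(n^2\log M+n\epsilon)$, with a constant depending only on $\theta$.*

To see the idea behind Theorem 1, suppose we want the learner to build $u+v$ but never to square it. We pose large multiples of two "baits", $u+v+z_1$ and $u+v+z_2$, the first much more often than the second. Joining two different parts of a bait saves one step per repetition, while squaring a part saves half a step. This is the source of the threshold 2. The learner builds $u+v$, which serves both baits, and then builds each bait. Afterwards it squares the baits, which we arrange to be useless for every other query.

This fails if many equally likely baits share a part, since squaring that part would help them all. We therefore lead the learner through successive generations of increasingly specialized macros. Each macro is a part of only a bounded number of baits, so each generation costs only a constant factor in expected length. Meanwhile the number of macros grows geometrically.

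The remaining difficulty is that the solver re-solves every query optimally. A composition of two early, general macros could then help exponentially many queries at once. We exclude this by linear programming duality, using a recurrence that makes the dual prices of early macros small.

### 3.2 Notes and Extensions to COMPOSE

**Note#1.** PALO may move to any neighbor that passes its test, and the natural choice is the one with the best estimate. Take its score range to be $\lambda=M$. By Hoeffding's inequality and the union bound in [CGS94, Appendix A], with probability at least $1-\delta$ all of its estimated gains are within $\epsilon/2$ of the truth. Its climb is then an initial segment of a run of COMPOSE($1,\epsilon$), so Theorem 1 applies. More samples do not help.

**Note#2.** A utility measure usually charges for stored operators [Min88]. Suppose the cost of $S$ is $L(S)+|S|$, or $L(S)\cdot|S|$. All neighbors of $S$ have equally many operators, so steepest ascent makes the same choices as before, until it stops. By Theorem 1, the local optimum it returns has cost at least

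$$\max\{L(S_t),\,n+t\}\ \ge\ M^{1/(C+1)}.$$

The binary table has cost $O(\log^2M)$ or $O(\log^4M)$, respectively.

**Note#3.** Theorem 1 also holds when the state is one counter and the operators are rotations of a cycle. Put $\beta=M^2+1$, and map $v\in\mathbb N^n$ to $\sum_i v_i\beta^{i-1}$ modulo $\beta^n$. This map is injective on vectors with entries at most $M^2$. In the part of the run that Appendix A analyzes, all operators and compositions have size at most $M$, and shortest solutions have at most $M$ steps. So the map preserves lengths, compositions and squares. For the rest of the run, the proof uses only $L\ge1$.

**Note#4.** Giving a hill-climber more transformations can slow it down exponentially. Appendix B shows that steepest ascent restricted to squares reaches length $O(n\log M)$ in $O(n\log M)$ steps. The unrestricted learner does at least as well as the best square at each step, and still obeys Theorem 1.

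**Note#5.** On strings, the analogous greedy rule is Re-Pair [LM00], or byte-pair encoding. For a string of length $N$, its grammar is within a factor $O((N/\log N)^{2/3})$ of the smallest [CLL+05], and can be too large by a factor $\Omega(\log N/\log\log N)$ [BHH+21]. Measured by symbols saved, it is a constant-factor approximation [KV24]. Those algorithms keep a fixed parse, and their symbols do not commute, so Theorem 1 does not settle their approximation ratio. The idea that increasingly specialized chunks produce a power law is due to Newell and Rosenbloom [NR81], who proposed it as a model of human practice. Here a utility-maximizing learner specializes even though a small general set of macros is available.

**Note#6.** The constant $C$ in our proof is very large, so Theorem 1 is an asymptotic statement. We have not determined the exact exponent, or the behavior at $\theta=2$. The proof also does not cover learners that look several compositions ahead, or solvers that may apply any macro backwards.

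## 4 Conclusion

**Applications:** The lower bound applies to any learner that adds the pairwise composition with the best measured effect on shortest solution length, provided its measurements are accurate. For commuting operators, Theorem 2 gives a simple remedy: count the gain of a square three times.

**Contributions:** This paper asks how many macros hill-climbing needs in the operator-composition space of [CGS94]. With $O(\log M)$ commuting operators, steepest ascent needs $M^{\Theta(1)}$ macros in the worst case to reach polylogarithmic solution length, although polylogarithmically many suffice. A bias of 2 towards squares separates the two behaviors.

## A Proof of Theorem 1

Fix $\theta\in[1,2)$, and put $\kappa=\min\{1/40,\ 1-\theta/2\}$ and $\rho=\kappa^2/10^6$. Let $m\ge2$ be an integer, to be chosen in Subsection A.4.

### A.1 The construction

There are $n=63m$ coordinates. Each is a triple consisting of a *track* in $\mathbb Z_{21}$, a *position* in $\{1,\dots,m\}$ and a *letter* in $\mathbb Z_3$. A *word* is a set of coordinates on one track, with exactly one coordinate at each position of some nonempty interval. A *subword* of $W$ is a word contained in $W$. When $|W|\ge2$, let $W^-$ be $W$ without its last position, and $W^+$ be $W$ without its first.

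If $|W|=1$, let $g(W)$ be the corresponding primitive. Otherwise define

$$g_k(W)=g(W^-)+k\,g(W^+)\quad(0\le k\le5),\qquad g(W)=g_5(W).$$

Then $|g(W)|=6^{|W|-1}$, the support of $g_k(W)$ is $W$ for $k\ge1$, and

$$g_k(W)=\tfrac k5\,g(W)+\big(1-\tfrac k5\big)\,g(W^-).\tag{1}$$

The primitives and the vectors $g_k(W)$ are the *planned* operators.

A *task* is a pair $(W,k)$ with $|W|\ge2$ and $1\le k\le5$. It has two *caps* $Z_1,Z_2$. To obtain $Z_a$, copy $W^+$ to the track that is $2k-2+a$ further on, add 1 to its first letter, and then add 1 to its last letter. (A single letter thus increases by 2.) The task's *baits* are

$$b_a=g_k(W)+g(Z_a)\qquad(a=1,2),$$

and its *list* is $g_k(W),\,b_1,\,b_2$, in that order.

**Lemma 1** *No bait's support is contained in the support of another.*

**Proof:** Suppose $W\cup Z\subseteq\tilde W\cup\tilde Z$, where $Z$ and $\tilde Z$ are the caps. Track offsets lie in $\{1,\dots,10\}$, and their negatives modulo 21 do not. Hence $W\subseteq\tilde W$ and $Z\subseteq\tilde Z$, and the two baits have the same $k$ and $a$.

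Along the positions of $Z$, the letters of $Z$ minus those of $W$ form the pattern $2$, or the pattern $10\cdots01$ with zero or more zeros. This must be a contiguous block of the corresponding pattern for $\tilde Z$, which is possible only if it is that whole pattern. So $Z$ and $\tilde Z$ occupy the same interval, and $W=\tilde W$. $\Box$

A task $(W,k)$ belongs to *stage* $j=|W|-1$. It *touches* $W^-,W^+,Z_1,Z_2$, which are the words of length $j$ contained in the supports of its baits. For fixed $j$ and $k$, a word plays each of these four roles for at most three tasks. So a task shares a touched word with at most 44 others. Color these tasks with colors $c\in\{0,\dots,44\}$ so that no two of the same color touch a common word. A task's *phase* is

$$p=225(j-1)+45(k-1)+c,$$

and its baits have *weights* $w(b_1)=\rho^p/\kappa$ and $w(b_2)=\rho^p$.

We first analyze a fractional version of the climb. Define $f_S(b)$ like $\ell_S(b)$, but with real $x_o\ge0$, and put

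$$F(S)=\sum_b w(b)f_S(b),$$

where the sum is over all baits. A composition $o$ *saves* $f_S(b)-f_{S\cup\{o\}}(b)$ on $b$. Let $H(o)$ be its merit, computed from $F$ in place of $L$.

Call $S$ *$p$-regular* if it consists exactly of:

- the primitives, and the whole list of every task of a phase before $p$;
- an initial segment, possibly empty, of the list of each task of phase $p$, with at least one such list unfinished;
- for each bait $b$ included above, the multiples $b,2b,4b,\dots,\mu_bb$, for some power of two $\mu_b\ge1$.

Call $S$ *regular* if it is $p$-regular for some $p$.

### A.2 Prices

A vector is *usable* for $b$ if its support is contained in that of $b$. Only usable operators can occur in a solution of $b$, and a sum is usable only if both summands are. Hence, for any operator set $S'$ and any linear function $y$ (a *price*),

$$y(o)\le1\ \text{ for all usable }o\in S'\quad\Longrightarrow\quad f_{S'}(b)\ge y(b).\tag{2}$$

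Throughout this subsection, $b=g_k(W)+g(Z)$ is a bait. By Lemma 1, each usable member of a regular set is either a multiple of $b$, or a planned operator supported on a subword of $W$ or $Z$.

**Lemma 2** *Let $1\le i\le|Z|$, and assign a number $\pi(V)\in[-4,1]$ to each subword $V$ of length $i$ of $W$ or $Z$. There is a price $y$ such that:*

1. *$y(g(V))=\pi(V)$ for each such $V$;*
2. *$y(o)\le2/5$ for each usable planned $o$ supported on fewer than $i$ coordinates;*
3. *if $i\ge2$, then $y(g_h(V))\le\frac h5\pi(V)+\frac25\big(1-\frac h5\big)$ for each such $V$ and $1\le h\le4$.*

*In particular, $y\le1$ on all usable planned operators supported on at most $i$ coordinates.*

**Proof:** Treat $W$ and $Z$ separately, and extend $\pi$ to subwords of lengths $i-1,\dots,1$ in turn. At each length, give the leftmost subword the value 0, and proceed rightwards using

$$\pi(V^+)=\big(\pi(V)-\pi(V^-)\big)/5 .$$

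If $\pi(V)\in[-4,1]$ and $\pi(V^-)\in[-1,2/5]$, then $\pi(V^+)\in[-1,2/5]$. So all new values lie in $[-1,2/5]$.

Let $y$ agree with $\pi$ on single coordinates. By induction on length, $y(g(V))=\pi(V)$ for all subwords of length at most $i$. Parts 2 and 3 now follow from Equation 1. $\Box$

**Lemma 3** *Let $S$ be regular. If $b\notin S$, then $f_S(b)\ge2$. If $b\in S$, then the square $2\mu_bb$ saves exactly $1/(2\mu_b)$ on $b$, any other composition saves at most $1/(3\mu_b)$, and a sum of two planned operators saves nothing.*

**Proof:** Apply Lemma 2 with $i=|Z|$, $\pi(W^-)=\pi(Z)=1$ and $\pi(W^+)=0$. Every $g_h(W)$ has price 1. So $y\le1$ on all usable planned operators, and $y(b)=2$. This proves the first claim.

If $b\in S$, let $y'=y/(2\mu_b)$. Then $y'(\mu_bb)=1$, and $y'\le1/2$ on every other usable member of $S$. Thus $f_S(b)=1/\mu_b$. For the three kinds of composition, apply Equation 2 with $y'/2$, $2y'/3$ and $y'$, respectively. The square attains its bound when used alone. $\Box$

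For the next three lemmas, $S$ is $p$-regular and phase $p$ belongs to stage $j$. A planned operator is *old* if it is supported on fewer than $j$ coordinates.

**Lemma 4** *If $b\notin S$ belongs to stage $j+d$, then $f_S(b)\le7\cdot6^d$, and a sum of two old operators saves nothing on $b$.*

**Proof:** Expanding the recurrence gives $b=\sum_Vx_V\,g(V)$ with $x_V\ge0$, where $V$ ranges over the subwords of length $j$ of $W$ and $Z$. All these $g(V)$ are in $S$. Hence

$$f_S(b)\le\sum_V x_V=|b|/6^{j-1}\le7\cdot6^d.$$

Every usable member of $S$ supported on more than $j$ coordinates has the form $g(U^-)+h\,g(U^+)$, with $|U|=j+1$ and $1\le h\le5$. Consider the linear program that expresses the vector $(x_V)$ as a nonnegative combination, of least total coefficient, of the unit vectors $\mathbf 1_V$ and the vectors $\mathbf 1_{U^-}+h\mathbf 1_{U^+}$ for these members. Its value is at least $f_S(b)$. By duality, there are numbers $\pi(V)$ with

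$$\pi(V)\le1,\qquad \pi(U^-)+h\,\pi(U^+)\le1\ \text{ for each such member},\qquad\sum_Vx_V\pi(V)\ge f_S(b).$$

Raise every value below $-4$ to $-4$. All these inequalities survive, since $-4+h\le1$, $1-4h\le1$ and $x_V\ge0$.

Lemma 2 with $i=j$ now gives a price $y$ that is at most 1 on all usable members of $S$, and has $y(b)\ge f_S(b)$. A usable sum of two old operators has price at most $4/5$, so Equation 2 shows that it saves nothing. $\Box$

Now let $b\notin S$ be a bait of phase $p$. If $g_k(W)\notin S$, its *parts* are $g_{k-1}(W)$, $g(W^+)$ and $g(Z)$. If $g_k(W)\in S$, its parts are $g_k(W)$ and $g(Z)$. In either case the parts are distinct members of $S$ that sum to $b$.

**Lemma 5** *If $o$ is the sum of two different parts of $b$, then $b$ contributes exactly $w(b)$ to $H(o)$. For any other composition $o$, it contributes at most $(1-\kappa)w(b)$.*

**Proof:** We assign each usable member of $S$ an *owner* among the parts, with each part owning itself, so that the following holds.

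> Given any values in $[1/2,1]$ for the parts, some price takes these values and is at most 1 on all usable members of $S$. Moreover, it is at most $1/2$ on each non-part whose owner's value is at most $21/40$.

In both cases below we use Lemma 2 with $i=j$. Operators supported in $Z$ are owned by $g(Z)$, and $\pi(Z)$ is the value given to $g(Z)$.

Suppose first that $g_k(W)\notin S$. Let $g(W^+)$ own the operators whose support is $W^+$, and let $g_{k-1}(W)$ own the others supported in $W$. If $g_{k-1}(W)$ is given the value $\alpha$ and $g(W^+)$ the value $\gamma$, take

$$\pi(W^+)=\gamma,\qquad\pi(W^-)=\alpha-(k-1)\gamma\in[-4,\alpha].$$

Each $g_h(W)$ with $0\le h<k-1$ then has price at most $\alpha-\gamma\le1/2$.

Suppose next that $g_k(W)\in S$. Let it own every operator supported in $W$. If it is given the value $\alpha$, take

$$\pi(W^+)=1/2,\qquad\pi(W^-)=\alpha-k/2\in[-2,1/2].$$

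Then $g(W^+)$, and each $g_h(W)$ with $0\le h<k$, has price at most $1/2$.

In both cases, each remaining non-part is old, or is some $g_h(V)$ with $|V|=j$ and $1\le h\le4$. Old operators have price at most $2/5$. If the owner of $g_h(V)$ has value $v$, then $\pi(V)\le v$, so its price is at most $\frac45v+\frac2{25}$. This is below 1, and is at most $1/2$ when $v\le21/40$. The displayed property follows.

Giving every part the value 1 shows that $f_S(b)$ equals the number of parts. Now let $o=o_1+o_2$ be usable. We lower the values of the owners of $o_1$ and $o_2$ so that $y(o)\le1$, and apply Equation 2.

- If the summands have the same owner, give it the value $1/2$. Then $o$ saves at most $1/2$. This covers every square.
- Otherwise, give each of the two owners the value $1/2$ if it is itself the summand, and $21/40$ if not. Then $o$ saves at most 1, and at most $39/40$ unless both summands are parts.

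A sum of two different parts does save 1, and so is not a square. Since $\theta/2\le1-\kappa$ and $39/40\le1-\kappa$, the lemma follows. $\Box$

### A.3 One step of the climb

**Lemma 6** *Let $w=\rho^p$, and let $H^*$ be the largest value of $H$ on compositions for $S$. If $H(o)\ge H^*-\kappa w/3$, then either*

1. *$o$ is the next entry on the list of an unfinished task of phase $p$; or*
2. *$o=2\mu_bb$ for some bait $b\in S$, and $2\mu_b\le4/(\kappa w)$.*

**Proof:** By Lemma 5, the next entry of an unfinished task of phase $p$ has $H$-value at least

$$(1+1/\kappa)\,w,\qquad w/\kappa,\qquad w,\tag{3}$$

according as that entry is $g_k(W)$, $b_1$ or $b_2$. So $H^*\ge w$ and $H(o)\ge w/2$. Write $o=o_1+o_2$ with $o_1,o_2\in S$.

*Suppose a summand is a multiple of a bait $b$.* By Lemma 1, $o$ is usable for no other bait. If $o\ne2\mu_bb$, Lemma 3 gives

$$H(o)\le\tfrac23H(2\mu_bb)\le\tfrac23H^*,$$

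contrary to the hypothesis. So $o=2\mu_bb$, and $w/2\le H(o)=\theta\,w(b)/(2\mu_b)$. As $\theta\,w(b)\le2/\kappa$, this is Case 2.

*Suppose instead that both summands are planned.* By Lemma 3, $o$ saves nothing on baits in $S$. Since $H(o)>0$, Lemma 4 shows that the summands are not both old. So the support of $o$ contains a word $V$ of length $j$.

We first bound the contribution of phases after $p$. The word $V$ lies in at most $(d+2)3^{d+1}$ words of length $j+d+1$, each of which has 10 baits. It lies in at most $(d+1)3^d$ words of length $j+d$, each of which is the cap of at most 30 baits. So $o$ is usable for at most $30(2d+3)3^d\le90\cdot6^d$ baits of stage $j+d$. Those in phases after $p$ have weight at most $\rho^{\max\{1,d\}}w/\kappa$. By Lemma 4, together they contribute to $H(o)$ at most

$$2\sum_{d\ge0}(90\cdot6^d)(7\cdot6^d)\,\rho^{\max\{1,d\}}\,\frac w\kappa\ \le\ 1260\cdot38\,\rho\,\frac w\kappa\ <\ \frac{\kappa w}3 .\tag{4}$$

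Since $H(o)\ge w/2$, some unfinished task of phase $p$ also contributes. It touches $V$, and by the coloring no other task of phase $p$ does. Assume that $o$ is not this task's next entry. We bound the task's contribution by Lemma 5.

- *The next entry is $g_k(W)$.* If $o$ is the sum of two different parts of one bait, it includes that bait's cap and is unusable for the other bait. The contribution is then at most $w/\kappa$. Otherwise it is at most $(1-\kappa)(1+1/\kappa)w$.
- *The next entry is $b_1$.* The contribution is $w$ if $o=b_2$. Otherwise it is at most $(1-\kappa)(1+1/\kappa)w=(1/\kappa-\kappa)w$.
- *The next entry is $b_2$.* The contribution is at most $(1-\kappa)w$.

Each bound is at least $\kappa w$ below the corresponding quantity in Equation 3. Adding Equation 4 gives $H(o)<H^*-2\kappa w/3$, a contradiction. So Case 1 holds. $\Box$

### A.4 The distribution

Every phase satisfies $\rho^p\ge\omega$, where $\omega=\rho^{225m}$. Put $D=8\cdot6^m/(\kappa\omega)$. The quantities $n$, $D$ and $1/\omega$ are all $2^{O(m)}$. So there is a constant $B=B(\theta)>1$ such that, for every $m\ge2$, $M\ge B^m$ implies

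$$D\le M\qquad\text{and}\qquad\frac{500\,n}{\kappa M}\big(\sqrt M+4nD\big)\le\frac{\kappa\omega}3 .\tag{5}$$

Given $M\ge B^2$, take $m=\lfloor\log_BM\rfloor$. Then $n=O(\log M)$.

Every bait has $|b|\le6^m\le M$. Let $K_b=\lfloor M/|b|\rfloor$, which is at least $M/(2|b|)$, and define

$$Pr(K_b\,b)=\frac{w(b)}{A\,K_b},\qquad\text{where}\quad A=\sum_b\frac{w(b)}{K_b}.$$

Stage $j$ has at most $30n\cdot3^{j-1}$ baits. Each has size at most $7\cdot6^{j-1}$ and weight at most $\rho^{225(j-1)}/\kappa$. Hence

$$A\le\frac2M\sum_bw(b)\,|b|\le\frac{500\,n}{\kappa M}.\tag{6}$$

Suppose all members of a performance element $S$ have size at most $D$. Take an optimal fractional solution of $K_bb$ with at most $n$ nonzero coefficients, and round it down. The remainder is a vector in $\mathbb N^n$ of size at most $nD$, which the primitives can supply. Therefore

$$F(S)/A\ \le\ L(S)\ \le\ F(S)/A+nD.\tag{7}$$

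We claim that for all $t<3^m$, the set $S_t$ is regular and its members have size at most $D/2$. This is true of $S_0$. Suppose it is true of $S_t$. By Equation 7, the merit of each composition $o$ is within $2nD$ of $H(o)/A$. By Equations 5 and 6, the chosen composition satisfies

$$H(o)\ \ge\ H^*-A(\epsilon+4nD)\ \ge\ H^*-\kappa\omega/3 .$$

Lemma 6 shows that $|o|\le D/2$, and that $S_{t+1}$ is regular unless every task is finished. There are more than $3^m$ tasks, and each requires its own steps, so the claim follows.

For $t<3^m$, let $j\ge1$ be least with $t<3^{j+1}$. Then $j\le m-1$ and $3^j\le n+t$. Stage $j$ has at least $3^{j+1}$ tasks, so one of its baits is not in $S_t$. Lemma 3 and Equations 6 and 7 give

$$L(S_t)\ \ge\ \frac{2\rho^{225j}}{A}\ \ge\ \frac{\kappa M}{250\,n}\,(n+t)^{-225\log_3(1/\rho)} .$$

This is at least $M/(n+t)^C$ for a suitable $C=C(\theta)$.

Finally, enlarge $C$ so that $3^C\ge B^2$. For $t\ge3^m$ we then have $(n+t)^C\ge B^{2m}\ge M$, and the required bound follows from $L(S_t)\ge1$. $\Box$

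## B Proof of Theorem 2

**Part 1.** We first bound the number of distinct operators in a solution, using the exchange argument of Eisenbrand and Shmonin [ES06]. Let $x$ be the lexicographically least shortest solution of $q$ from $S_t$. Suppose two different subsets $I,J$ of its support had the same cardinality and the same sum. Then both of $x\pm(\mathbf 1_I-\mathbf 1_J)$ would be shortest solutions, and one would precede $x$. There are at most $(M+1)^{n+1}$ possible pairs of cardinality and sum. So the support has at most $s=(n+1)\log_2(M+1)$ members.

If $x_o\ge2$, then $2o\notin S_t$, and adding $2o$ saves at least $\lfloor x_o/2\rfloor$ steps. These amounts sum to at least $(\ell_{S_t}(q)-s)/2$. Averaging over queries and over the $n+t$ operators, some square has gain at least $(L(S_t)-s)/(2(n+t))$. A composition of largest merit gains at least as much as any square. Therefore, while $L(S_t)\ge s$,

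$$L(S_{t+1})-s\ \le\ \Big(1-\frac1{2(n+t)}\Big)\big(L(S_t)-s\big)\ \le\ \sqrt{\frac{n+t}{n+t+1}}\,\big(L(S_t)-s\big).$$

The product telescopes. Since $L(S_0)\le M$ and $L$ never increases, Part 1 follows.

**Part 2.** Put $N=n+T$. Consider a time $t<T$ at which only squares have been added. Then $S_t$ consists of $e_i,2e_i,4e_i,\dots,a_ie_i$ for each $i$. Let

$$y(q)=\sum_i q_i/a_i,\qquad X=\max_iE[q_i/a_i].$$

A shortest solution uses each lower power at most once, and so uses $a_ie_i$ exactly $\lfloor q_i/a_i\rfloor$ times. Hence $L(S_t)\le E[y(q)]+N\le nX+N$, and some square gains at least $X/2-1$.

Now take any composition $o=o_1+o_2$, with $o_1$ a multiple of $e_i$. All members of $S_t$ have $y\le1$. So a solution of $q$ that uses $o$ exactly $x$ times has length at least

$$y(q)-x\,y(o_1)\ \ge\ y(q)-q_i/a_i.$$

Thus $o$ gains at most $X+N$.

If the learner chooses a non-square at time $t$, then $X+N\ge\theta(X/2-1)-\epsilon$. This gives $X\le2(N+\theta+\epsilon)/(\theta-2)$, and so

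$$L(S_T)\le L(S_t)\le nX+N=O(n^2\log M+n\epsilon).$$

Otherwise the first $T$ steps all add squares. With $N'=N+2n(1+\epsilon)$, each gains at least $X/2-1-\epsilon\ge(L(S_t)-N')/(2n)$. Hence

$$L(S_T)\le N'+Me^{-T/(2n)}\le N'+1=O(n\log M+n\epsilon).$$

This last calculation also applies to a learner restricted to squares, as claimed in Note#4. $\Box$
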